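# A Superposition Proof for Stochastic Bandwidth Estimation of Linear Networks with Stationary Service

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lübben, Fidler, and Liebeherr showed that the steady-state delay percentiles of constant rate probes determine an $\varepsilon$-effective service curve of a max-plus linear network. We give a simpler proof. Any arrival function is bounded by a maximum of time-shifted probes, so by linearity a packet can miss its guaranteed departure time only if one of the probes is late. The argument does not solve for the service process and needs no sample path envelope. We state the theorem for jointly stationary service and with a non-strict probability bound. The original statement omits stationarity and uses a strict bound. Counterexamples show that it fails if either of our two amendments is dropped, and that its violation probability cannot be lowered in general. The finite-train version follows from the same proof without stationarity.

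## 1 Introduction

Bandwidth estimation by rate scanning sends packet trains at several constant rates through a network and records their delays. Its purpose is to predict the service for other traffic, which need not have a constant rate. This raises the question of why a few constant rate probes say anything about arbitrary arrivals.

For max-plus linear networks with random service, the answer is the main theorem of Lübben, Fidler, and Liebeherr [1, Th. 1]. Let $W^\varepsilon(r)$ be a percentile of the steady-state delay at probing rate $r$. Then $\inf_r\{n/r+W^\varepsilon(r)\}$ is an $\varepsilon$-effective service curve, whose violation probability is the sum of the tail probabilities chosen for the percentiles. The existing proof passes through the unknown service process. It constructs a statistical envelope of that process from the probe delays, and then converts the envelope into a guarantee for departures.

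In this paper, we bound the arrivals instead. Suppose the service curve promises that a packet departs by time $t$. For each rate $r$, take a probe whose last packet arrives at $t-W^\varepsilon(r)$. The actual arrivals are no later than the maximum of these probes, and a linear system preserves this relation. Hence, if every probe finishes by $t$, so does the packet.

Two points in the statement require care. First, steady-state delays need not say anything about early packets unless the service is stationary. In [1], stationarity enters after the theorem, in the lemma that establishes the steady state. We include it in the theorem, as stationarity of joint distributions. Second, the guarantee holds with probability *at least* $1-\varepsilon$, whereas [1] prints a strict inequality. Later work also treats the method as one for stationary systems and uses the non-strict inequality [3, 4]. We show that the printed statement is false without these two amendments, and we give the versions that remain true without them.

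Sec. 2 reviews earlier derivations and the ideas on which we draw. Sec. 3 contains the proof and its min-plus counterpart. Sec. 4 examines the assumptions, Sec. 5 compares the proofs, and Sec. 6 concludes.

## 2 State-of-the-art

### 2.1 Service Curve Estimation by Rate Scanning

Liebeherr, Fidler, and Valaee [5] obtain service curves of deterministic min-plus linear systems as Legendre transforms of probe backlogs. The extension to random service in [1] uses the effective service curves of Burchard, Liebeherr, and Patek [6]. The journal version [2] is phrased in min-plus algebra, and the method is applied to flow control in [7]. Becker and Fidler [3, 4] derive a version for non-stationary systems that uses transient percentiles.

The derivations in [1, 3, 4] are the shortest known to us, and they follow a common plan. They solve the probe's delay or backlog equation for the service process, form a sample path envelope by the union bound, and invoke a separate result that turns envelopes into service curves.

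### 2.2 Comparison Arguments for Monotone Systems

The tools of our proof are classical. The latest input that meets a given deadline is an instance of residuation in max-plus algebra [8]. A time-reversed service curve also appears as an input in the minimal probing method of [3, 4]. Comparing a network's responses to ordered and time-shifted inputs is the basis of the framework of Baccelli and Foss [9].

That delays in an initially empty stationary system increase in distribution is due to Loynes [10]. This argument is used in [11, Lem. 9.1.4] and [1, Lem. 2], and we repeat it in full. The union bound over rates is taken from [1]. Our contribution is to prove the estimation theorem by writing the latest admissible input as a superposition of the probes themselves.

## 3 Inference by Superposition

We first fix the model, then prove the theorem, and finally carry the proof over to min-plus algebra.

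### 3.1 Max-plus Linear Systems and Probes

Packet $n=0,1,2,\dots$ arrives at time $T_A(n)$ and departs at

$$T_D(n)=\max_{\nu\in[0,n]}\{T_A(\nu)+T_S(\nu,n)\}=:T_A\otimes T_S(n), \tag{1}$$

where $T_S(\nu,n)\ge0$ is random. The arrivals may be random and may depend on the service. For a univariate function $f$, the convolution $T_A\otimes f$ uses $f(n-\nu)$ in place of $T_S(\nu,n)$.

On each sample path, Eq. (1) defines a map on arbitrary real sequences. The map is monotone. Since suprema commute, it is also linear, that is, for sequences $x_r$ and numbers $c_r$,

$$\Big(\sup_r\{x_r+c_r\}\Big)\otimes T_S=\sup_r\{x_r\otimes T_S+c_r\}. \tag{2}$$

The service is *stationary* if the families $(T_S(\nu+1,n+1))_{\nu\le n}$ and $(T_S(\nu,n))_{\nu\le n}$ have the same joint distribution. A non-random function $f$ is an *$\varepsilon$-effective service curve* if, for all arrivals and all $n\ge0$,

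$$\mathsf P[T_D(n)\le T_A\otimes f(n)]\ge1-\varepsilon. \tag{3}$$

Let $R$ be a finite or countable set of positive rates. The probe of rate $r$ is $P_r(n)=n/r$, and its delay is

$$W(r,n)=P_r\otimes T_S(n)-n/r .$$

The steady-state delay $W(r)$ is the limit in distribution of $W(r,n)$, where the value $\infty$ is allowed. Given $\varepsilon_r\in(0,1)$, its percentile is

$$W^\varepsilon(r)=\inf\{x\ge0:\mathsf P[W(r)\le x]>1-\varepsilon_r\},$$

with $\inf\emptyset=\infty$. Right-continuity of distribution functions gives $\mathsf P[W(r)>W^\varepsilon(r)]\le\varepsilon_r$. In [1], all $\varepsilon_r$ have a common value $\varepsilon_W$, so the theorem there has content only for finitely many rates.

### 3.2 Effective Service Curves from Shifted Probes

For non-random thresholds $w(r)\in[0,\infty]$, write $\mathcal F(w)(n)=\inf_{r\in R}\{n/r+w(r)\}$.

**Theorem 1.** *Every system of the form (1) satisfies, for all arrivals, all thresholds $w$, and all $n\ge0$,*

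$$\mathsf P[T_D(n)>T_A\otimes\mathcal F(w)(n)]\le\sum_{r\in R}\mathsf P[W(r,n)>w(r)]. \tag{4}$$

*If the service is stationary, the steady-state delays exist, and*

$$T_S^\varepsilon(n)=\inf_{r\in R}\Big\{\frac nr+W^\varepsilon(r)\Big\}$$

*is an $\varepsilon$-effective service curve in the sense of Eq. (3) with $\varepsilon=\sum_r\varepsilon_r$.*

*Proof.* Rates with $w(r)=\infty$ affect neither side of Eq. (4), so we discard them. If no rate remains, both sides are zero. Otherwise, let $t=T_A\otimes\mathcal F(w)(n)$. By the definition of $t$, for all $\nu\in[0,n]$,

$$T_A(\nu)\le t-\mathcal F(w)(n-\nu)=\sup_r\Big\{P_r(\nu)+t-\frac nr-w(r)\Big\}. \tag{5}$$

Apply the system to both sides. Monotonicity and Eq. (2) give

$$T_D(n)\le t+\sup_r\{W(r,n)-w(r)\}. \tag{6}$$

Thus $T_D(n)>t$ requires $W(r,n)>w(r)$ for some $r$, and the union bound gives Eq. (4).

Now let the service be stationary. Omitting packet $0$ from the probe shows that

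$$W(r,n+1)\ge\max_{\nu\in[0,n]}\Big\{T_S(\nu+1,n+1)-\frac{n-\nu}r\Big\},$$

and the right side is distributed as $W(r,n)$. Hence the tails $\mathsf P[W(r,n)>x]$ increase with $n$. Their limit is right-continuous in $x$, being a supremum of non-increasing right-continuous functions, so it is the tail of a limit $W(r)$ in distribution. With $w=W^\varepsilon$, each summand in Eq. (4) is therefore at most $\mathsf P[W(r)>W^\varepsilon(r)]\le\varepsilon_r$. □

The shifted probes in Eq. (5) are never transmitted. They are only inserted into Eq. (1) on a fixed sample path, so their shifts may be random or negative. No stability or ergodicity condition is needed, since a rate with an infinite percentile drops out of the infimum.

### 3.3 The Min-plus Counterpart

The same argument proves the backlog version [1, Th. 2]. Let non-negative cumulative arrivals $A$ and service $S$ determine the departures

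$$D(t)=\inf_{\tau\in[0,t]}\{A(\tau)+S(\tau,t)\}=:A\otimes S(t),$$

where, as usual, infima over time are taken to be measurable. Let $B(r,t)=rt-D(t)$ be the backlog under the probe $A(\tau)=r\tau$. Its steady-state limit $B(r)$ and the percentile $B^\varepsilon(r)$ are defined as for delays.

**Theorem 2.** *Let $R$ be finite, and let the joint distribution of $S$ be invariant under time shifts. Then $S^\varepsilon(t)=\max_{r\in R}\{rt-B^\varepsilon(r)\}$ satisfies, for all arrivals and all $t\ge0$,*

$$\mathsf P[D(t)\ge A\otimes S^\varepsilon(t)]\ge1-\sum_r\varepsilon_r .$$

*Proof.* We have $B(r,t+s)=\sup_{\tau\in[0,t+s]}\{r(t+s-\tau)-S(\tau,t+s)\}$. Restricting the supremum to $\tau\ge s$ leaves a variable distributed as $B(r,t)$. As before, it follows that $B(r)$ exists and $\mathsf P[B(r,t)>B^\varepsilon(r)]\le\varepsilon_r$.

Discard rates with infinite percentiles. The claim is trivial if none remains. With $d=A\otimes S^\varepsilon(t)$, we have for $\tau\in[0,t]$

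$$A(\tau)\ge d-S^\varepsilon(t-\tau)=\min_r\{r\tau+d-rt+B^\varepsilon(r)\}.$$

Applying the system gives $D(t)\ge d-\max_r\{B(r,t)-B^\varepsilon(r)\}$, and the union bound yields the claim. □

## 4 Scope of the Estimate

This section accounts for the two differences between Th. 1 and the wording of [1]. None of it is needed for the proofs above.

### 4.1 Non-stationary Service

Eq. (4) does not assume stationarity. Fixing $n$ and choosing $w(r)$ as the percentile of $W(r,n)$ gives the finite-train estimate [1, Eq. (5)], with violation probability at most $\sum_r\varepsilon_r$ for packet $n$.

Eq. (4) also gives an asymptotic statement. Suppose only that $R$ is finite and that each $W(r,n)$ converges in distribution, and let $\delta>0$. For each finite percentile, choose a continuity point $x$ of the distribution of $W(r)$ with $W^\varepsilon(r)<x<W^\varepsilon(r)+\delta$. Then

$$\mathsf P[W(r,n)>W^\varepsilon(r)+\delta]\le\mathsf P[W(r,n)>x]\to\mathsf P[W(r)>x]<\varepsilon_r .$$

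Hence $T_S^\varepsilon+\delta$ satisfies Eq. (3) for all sufficiently large $n$. Convergence alone, however, does not give the conclusion of Th. 1.

*Example 1:* Take the single rate $r=2/3$ and $\varepsilon_r=\varepsilon\le1/2$. Let $X$ and $Y$ be indicators of disjoint events, each of probability $2\varepsilon/3$. Set $T_S(\nu,n)=n-\nu+X$, except that $T_S(0,1)=1+Y$. Then

$$W(r,1)=\max\{X,Y-\tfrac12\},\qquad W(r,n)=X\quad(n\ne1).$$

Thus $W^\varepsilon(r)=0$ and $T_S^\varepsilon(n)=n/r$. For the arrivals $T_A=P_r$, packet $1$ violates the guarantee whenever $W(r,1)>0$. This has probability $4\varepsilon/3>\varepsilon$.

In this example, the distribution of each individual $T_S(\nu,n)$ depends only on $n-\nu$. The stationarity hypothesis of [1, Lem. 2] must therefore be read as one on joint distributions, which is how its proof uses it.

### 4.2 Tightness of the Violation Probability

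For stationary service, our proof gives a strict inequality in Eq. (3) whenever $\mathsf P[W(r)>W^\varepsilon(r)]<\varepsilon_r$ for at least one rate. This holds if the infimum defining that percentile is attained, a property that the proof in [1] tacitly uses for its percentiles. With $w=W^\varepsilon+\delta$, the inequality is always strict for the curve $T_S^\varepsilon+\delta$, for every $\delta>0$.

For $T_S^\varepsilon$ itself, equality can occur with any finite number of rates.

*Example 2:* Let $m\ge1$ and $\varepsilon_r=\varepsilon_W<1/m$. For $0\le i<m$, define

$$r_i=\frac1{2(m-i)},\qquad \ell_i(k)=\frac k{r_i}+i^2,\qquad g(k)=\min_i\ell_i(k).$$

For $0\le k<m$ we have $\ell_i(k)-\ell_k(k)=(k-i)^2$, so that $g(k)=\ell_k(k)$. Take disjoint events $E_0,\dots,E_{m-1}$, each of probability $\varepsilon_W$. Let $Z_k$ be uniform on $(0,1)$ given $E_k$ and zero otherwise, and put $Z_k=0$ for $k\ge m$.

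The service $T_S(\nu,n)=g(n-\nu)+Z_{n-\nu}$ is stationary. For $n\ge m-1$,

$$W(r_i,n)=i^2+\max_{k\in[0,n]}\{Z_k-(\ell_i(k)-g(k))\}=i^2+Z_i,$$

because all terms with $k\ne i$ are at most zero. Hence $W^\varepsilon(r_i)=i^2$ and $T_S^\varepsilon=g$.

Now take $n=m-1$ and the arrivals $T_A(\nu)=g(n)-g(n-\nu)$ for $\nu\in[0,n]$. Then $T_A\otimes g(n)=g(n)$, while $T_D(n)=g(n)+\max_kZ_k$. The guarantee fails with probability exactly $m\varepsilon_W$.

## 5 Comparison of Proofs

The table lists the steps of the existing derivation next to those of Sec. 3.2. The derivations in [3, 4] take the first four steps in min-plus algebra and stop at the transient statement.

| Step | Derivation in [1] | Sec. 3.2 |
|---|---|---|
| Use linearity | Expand the delay and solve for $T_S(\nu,n)$ | Superpose the probes, Eqs. (5) and (6) |
| Bound the service process | One sample path envelope per rate, from transient percentiles | Not needed |
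| Combine the rates | Union bound | Union bound |
| Return to departures | Separate lemma on envelopes, [1, Lem. 1] | Not needed |
| Reach the steady state | Limit of transient service curves, whose validity for finite $n$ needs the monotonicity in [1, Lem. 2] | Monotonicity alone |

The original proof is already short, and the saving lies in removing its intermediate objects. There is no envelope of the service process, no conversion lemma, and no sequence of service curves whose limit has to be taken. Only the union bound and Loynes' comparison remain as probabilistic steps. Example 2 shows that the former can be exact, and Example 1 shows that the theorem can fail when the latter is unavailable.

## 6 Conclusion

We proved that the steady-state delay percentiles of constant rate probes yield an effective service curve, with a non-strict probability bound, for every max-plus linear system with jointly stationary service. The proof rests on one observation: the latest arrivals for which the estimated curve promises a given departure time are a maximum of shifted probes. The same observation gives the min-plus theorem for stationary service and the finite-train estimate for arbitrary service.
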